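# A Short Proof of FPT Approximation for Sum of Radii Clustering with Mergeable Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-min-sum-of-radii ($k$-MSR) clustering, $n$ points of a metric space are to be split into at most $k$ clusters of minimum total radius. A constraint on clusters is mergeable if it is preserved under disjoint unions. Bandyapadhyay and Chen proved that, under every such constraint, $k$-MSR has a $(4+\epsilon)$-approximation with runtime $2^{O(\frac{k}{\epsilon}\log^2\frac{k}{\epsilon})}n^4$.

We give a short, self-contained proof of their theorem. Our algorithm sorts the unclustered points by their distance from an arbitrary one of them, cuts off a cluster at one of the $2k$ longest gaps in this order, and repeats. Some sequence of cuts gives a $4$-approximation, and trying all sequences takes $O((2k)^k\, n\log n)$ time. No radius is guessed, no distance is rounded, and no balls are expanded or merged. With more gaps, the same proof gives the factor $2+\epsilon$ of Grandoni, Gupta, and Yadav.

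**Keywords and phrases** sum-of-radii clustering, mergeable constraints, parameterized approximation

## 1 Introduction

The *$k$-min-sum-of-radii* problem ($k$-MSR) asks for a partition of a finite metric space into at most $k$ clusters, each with a center, that minimizes the sum of the cluster radii. Unlike $k$-center, it charges for every cluster and not only for the largest, so it is less inclined to split a natural group of points.

Applications often place a further condition on each cluster, such as a minimum size or a fair share of each demographic group. Both of these conditions are *mergeable*: if two disjoint clusters satisfy the condition, then so does their union. An algorithm that uses only this property handles all such constraints at once. The algorithms considered here are *fixed-parameter tractable* (FPT), meaning that for constant $\epsilon$ they run in time $f(k)\,n^{O(1)}$.

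### 1.1 Our Contributions

We give a simpler proof of the main theorem of Bandyapadhyay and Chen [1, Theorem 1]. The argument establishes the following stronger statement.

▶ **Theorem 1.** *Let $\epsilon>0$ and $m=k+\lceil 2k/\epsilon\rceil$. Under every mergeable constraint, $k$-MSR has a deterministic $(2+\epsilon)$-approximation algorithm that takes $O(m^k\, n\log n)$ time and tests at most $m^k$ clusterings for feasibility.*

The case $m=2k$ already gives their result.

▶ **Corollary 2** (Bandyapadhyay and Chen [1])**.** *For every $\epsilon>0$ and every mergeable constraint, $k$-MSR can be approximated within a factor of $4+\epsilon$ in time $2^{O(\frac{k}{\epsilon}\log^2\frac{k}{\epsilon})}n^4$.*

We know of three earlier routes to a factor of $4+\epsilon$ or better.

- Bandyapadhyay and Chen [1] guess approximate radii, compute an unconstrained cover by balls, expand the balls, and merge those that intersect. A case analysis on a spanning tree then bounds the loss from merging by $4/3$.
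- Gadekar [8] improves the factor to $8/3+\epsilon$. He also gives a simpler $(4+\epsilon)$-approximation [8, Section 3.4], which avoids the $4/3$ bound but keeps all four algorithmic stages.
- Grandoni, Gupta, and Yadav [9, Theorem 1.3] obtain the factor $2+\epsilon$ in deterministic time $(O(k/\epsilon))^k n^{O(1)}$, through an approximation scheme for the sum of diameters. They cut the point set at a random distance from an endpoint of a diameter, recurse on both sides, and combine the answers by a $(\min,+)$ convolution over the number of clusters. To make this deterministic, they first reduce to instances with integer distances and an optimum of $O(k/\epsilon)$.

The last proof is the closest to ours, and we share its geometric idea. When points are ordered by distance from a fixed point, each optimal cluster occupies a short interval, and one can cut between these intervals. We simplify the rest in two ways.

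First, we cut so early that the inner side is already a cheap cluster. It needs no further splitting, so there is no budget of clusters to divide, no solutions to combine, and no diameter to find. Second, we select cuts by the *rank* of a gap's length. This removes the need for randomness, for rounding, and for any estimate of the optimum. What remains is one counting argument, Lemma 4.

The factor $2+\epsilon$ is thus not new, and we do not recover the result of [9] for diameters. Our contribution is the simpler algorithm and proof, which also give a runtime that is near-linear in $n$.

### 1.2 Related Work

For unconstrained $k$-MSR, Charikar and Panigrahy [5] gave the first constant-factor approximation in polynomial time. Buchem et al. [3] reached the factor $3+\epsilon$, and Grandoni, Gupta, and Yadav [10] recently gave a randomized polynomial-time approximation scheme. Chen et al. [6] obtained an FPT $(2+\epsilon)$-approximation by repeatedly removing a ball around an uncovered point, in the manner of the $k$-center algorithm of Hochbaum and Shmoys [11]. Our algorithm has the same outer loop. Cutting at the longest gaps is the folklore method for minimizing the sum of diameters on a line.

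Under mergeable constraints, approximation schemes were given by Drexler et al. [7] for Euclidean spaces and by Banerjee et al. [2] for doubling metrics. In general metrics, the results of Section 1.1 were preceded by the $(6+\epsilon)$-approximation of Carta et al. [4], who also verified that many fairness notions are mergeable. The paper [1] additionally states a hardness result, which is independent of its algorithm and is not treated here. Gadekar [8] reports a flaw in that reduction and proves that $k$-MSR is W[2]-hard.

**Roadmap.** Section 2 fixes the notation, and Section 3 contains the whole proof.

## 2 Preliminaries

The input is a set $P$ of $n$ points with a metric $d$, and an integer $k\ge 1$. A *clustering* is a partition of $P$ into at most $k$ nonempty *clusters*, each with a *center* in $P$. The *radius* of a cluster is the largest distance from its center to one of its points. The *cost* of a clustering is the sum of its radii.

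A *constraint* is a property of subsets of $P$. It is *mergeable* if the union of two disjoint sets with the property also has the property. A clustering is *feasible* if all its clusters satisfy the constraint, and we assume that a feasible clustering exists.

Distances are read in constant time. As in [1, Algorithm 6], we access the constraint only by testing finished clusterings for feasibility. We count these tests separately.

For the analysis, fix a feasible clustering of minimum cost $\mathrm{OPT}$. We call its clusters $O_1,O_2,\dots$ the *optimal clusters* and write $r_j$ for the radius of $O_j$. By the triangle inequality, any two points of $O_j$ are at distance at most $2r_j$.

## 3 An FPT $(2+\epsilon)$-approximation Algorithm

Mergeability implies that every nonempty union of optimal clusters satisfies the constraint. We therefore remove one cluster at a time, aiming never to split an optimal cluster. We first show that one of $m=k+\lceil 2k/\epsilon\rceil$ explicit cuts does this cheaply, and then state the algorithm, which tries them all.

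### 3.1 Cutting Off One Cluster

Let $S\subseteq P$ be nonempty and let $c\in S$ be arbitrary. List the points of $S$ as $p_1=c,p_2,\dots,p_s$ in nondecreasing order of distance from $c$, and put $S_i=\{p_1,\dots,p_i\}$. *Gap $i$* separates $S_i$ from $S\setminus S_i$, and its *length* is

$$g_i=d(c,p_{i+1})-d(c,p_i)\quad\text{for } i<s,\qquad g_s=\infty .$$

Let $I\subseteq\{1,\dots,s\}$ consist of the $\min\{m,s\}$ longest gaps, with ties broken arbitrarily.

For the rest of this subsection, assume that $S$ is a union of optimal clusters. An optimal cluster *spans* gap $i$ if it meets both $S_i$ and $S\setminus S_i$. A gap that no optimal cluster spans is *free*. Thus gap $i$ is free exactly when $S_i$ is a union of optimal clusters. Part (a) below is the interval bound used in [9, Lemma 3.1].

▶ **Observation 3.**

*(a) The gaps spanned by $O_j$ have total length at most $2r_j$.*

*(b) If gap $i$ is free, then $p_i$ is the last point of its optimal cluster. In particular, at most $k$ gaps are free.*

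**Proof.** (a) A cluster outside $S$ spans no gap. If $O_j\subseteq S$ has first point $p_a$ and last point $p_b$, it spans exactly the gaps $a,\dots,b-1$. Their lengths add up to $d(c,p_b)-d(c,p_a)\le d(p_a,p_b)\le 2r_j$.

(b) If the optimal cluster of $p_i$ had a later point, it would span gap $i$. ◀

▶ **Lemma 4.** *Let $\delta=\epsilon\cdot\mathrm{OPT}/k$. There is an $i\in I$ such that $S_i$ is a union of optimal clusters and its radius around $c$ satisfies*

$$d(c,p_i)\le\sum_{j:\,O_j\subseteq S_i}(2r_j+\delta).$$

**Proof.** We first show that every gap $h\notin I$ has length at most $\delta$. If such a gap exists, then $|I|=m$, so by Observation 3(b) the set $I$ contains at least $m-k\ge 2k/\epsilon$ spanned gaps. Each of them has length at least $g_h$, and by Observation 3(a) their total length is at most $2\,\mathrm{OPT}$. Hence $g_h\le 2\,\mathrm{OPT}/(2k/\epsilon)=\delta$.

Now let $i$ be the first free gap in $I$. It exists because gap $s$ is free and is the longest gap. Then $S_i$ is a union of optimal clusters, and

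$$d(c,p_i)=g_1+\dots+g_{i-1}.$$

An optimal cluster that spans one of the gaps $1,\dots,i-1$ meets $S_i$, and so lies in $S_i$. By Observation 3(a), the spanned gaps therefore contribute at most $\sum_{j:\,O_j\subseteq S_i}2r_j$ to this sum. The free gaps in the sum lie outside $I$ by the choice of $i$, so each has length at most $\delta$. By Observation 3(b), there is at most one of them for each optimal cluster in $S_i$. ◀

### 3.2 The Algorithm and its Analysis

The algorithm calls Peel$(P,\emptyset)$, given as Algorithm 1, and returns the cheapest feasible clustering among the recorded candidates.

> **Algorithm 1** Peel$(S,\mathcal C)$.
>
> **Input:** The set $S$ of unclustered points and the set $\mathcal C$ of clusters formed so far.
>
> **Output:** Candidate clusterings of $P$ that extend $\mathcal C$.
>
> 1. If $S=\emptyset$, record $\mathcal C$ as a candidate and return.
> 2. If $|\mathcal C|=k$, return.
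> 3. Pick any $c\in S$, sort $S$ by distance from $c$, and find the set $I$ of the $\min\{m,|S|\}$ longest gaps.
> 4. For each $i\in I$, call Peel$(S\setminus S_i,\ \mathcal C\cup\{S_i\text{ with center }c\})$.

**Proof of Theorem 1.** We begin with the approximation factor. Starting from $S=P$, follow the branch that always takes the index $i$ given by Lemma 4. Each step removes a nonempty union of optimal clusters. So $S$ remains a union of optimal clusters, the lemma keeps applying, and $S$ is empty after at most $k$ steps. This branch therefore records a candidate.

Every cluster of this candidate is a union of optimal clusters, so the candidate is feasible by mergeability. Each optimal cluster is removed exactly once. Adding the bounds of Lemma 4, the cost is thus at most

$$\sum_j(2r_j+\delta)\le 2\,\mathrm{OPT}+k\delta=(2+\epsilon)\,\mathrm{OPT}.$$

We turn to the runtime. The recursion tree has depth at most $k$, and each node has at most $m$ children. As $m\ge2$, it has at most $2m^k$ nodes. Each call takes $O(n\log n)$ time to build its arguments and to sort its points and gaps. Candidates are recorded only at leaves, so at most $m^k$ clusterings are tested. ◀

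**Proof of Corollary 2.** Apply Theorem 1 with its accuracy parameter set to $2$, so that $m=2k$. This gives a $4$-approximation, and hence a $(4+\epsilon)$-approximation for every $\epsilon>0$, in time $O((2k)^k\,n\log n)$ with at most $(2k)^k$ tests. For $k=1$ the factor $(2k)^k$ is a constant. For $k\ge2$ and $\epsilon\le1$,

$$\log_2\big((2k)^k\big)\le 2k\log_2 k\le 2\cdot\frac{k}{\epsilon}\log_2^2\frac{k}{\epsilon},$$

and a constant $\epsilon>1$ affects only the hidden constants. The claimed runtime follows, even if each test is charged $O(n^4)$ time. ◀

## References

1. Sayan Bandyapadhyay and Tianzhi Chen. Improved FPT approximation for sum of radii clustering with mergeable constraints. In *APPROX/RANDOM 2025*, volume 353 of *LIPIcs*, article 23, 2025.
2. Sandip Banerjee, Yair Bartal, Lee-Ad Gottlieb, and Alon Hovav. Improved fixed-parameter bounds for min-sum-radii and diameters $k$-clustering and their fair variants. In *AAAI 2025*, pages 15481–15488, 2025.
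3. Moritz Buchem, Katja Ettmayr, Hugo K. K. Rosado, and Andreas Wiese. A $(3+\epsilon)$-approximation algorithm for the minimum sum of radii problem with outliers and extensions for generalized lower bounds. In *SODA 2024*, pages 1738–1765, 2024.
4. Lena Carta, Lukas Drexler, Annika Hennes, Clemens Rösner, and Melanie Schmidt. FPT approximations for fair $k$-min-sum-radii. In *ISAAC 2024*, volume 322 of *LIPIcs*, pages 16:1–16:18, 2024.
5. Moses Charikar and Rina Panigrahy. Clustering to minimize the sum of cluster diameters. *J. Comput. Syst. Sci.*, 68(2):417–441, 2004.
6. Xianrun Chen, Dachuan Xu, Yicheng Xu, and Yong Zhang. Parameterized approximation algorithms for sum of radii clustering and variants. In *AAAI 2024*, pages 20666–20673, 2024.
7. Lukas Drexler, Annika Hennes, Abhiruk Lahiri, Melanie Schmidt, and Julian Wargalla. Approximating fair $k$-min-sum-radii in Euclidean space. In *WAOA 2023*, pages 119–133, 2023.
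8. Ameet Gadekar. On the parameterized approximability of (mergeable) sum of radii clustering. arXiv:2605.06398, 2026.
9. Fabrizio Grandoni, Anupam Gupta, and Jatin Yadav. FPT approximation schemes for min-sum radii and min-sum diameters clustering. arXiv:2605.10895, 2026.
10. Fabrizio Grandoni, Anupam Gupta, and Jatin Yadav. A PTAS for the minimum sum of radii problem. arXiv:2612.20647, 2026.
11. Dorit S. Hochbaum and David B. Shmoys. A best possible heuristic for the $k$-center problem. *Math. Oper. Res.*, 10(2):180–184, 1985.
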